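\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title[From correlated equilibria to the last iterate]{From correlated equilibria to the last iterate:\\ learning in continuous games\\ beyond variational stability}
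\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study gradient learning with noisy feedback in concave games with compact convex action sets and Lipschitz payoff gradients. Suppose that the action sets are intervals and the correlated equilibrium is unique, or that they have any dimension and the coarse correlated equilibrium is unique. Under standard step-size conditions, we show that the actual play of projected gradient ascent converges to Nash equilibrium with probability $1$. So does dual averaging, for every regularizer, if each equilibrium action is interior or is strictly complementary on a polytope. No monotonicity, potential or variational stability is assumed. We also prove a local version. Counterexamples show that the result for intervals fails if there are two Nash equilibria and no correlated equilibria except their mixtures, if actions are two-dimensional, or, for dual averaging, if strict complementarity is dropped. Finally, at an interior equilibrium of a smooth concave game on intervals, a weighted Hessian test for variational stability is necessary, up to closure, for learning to be stable under all forms of side information.
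\end{abstract}

\maketitle

\section{Introduction}

When the players of a repeated game have no regret, the empirical distribution of their play approaches the set of coarse correlated equilibria. When they have no swap regret, it approaches the smaller set of correlated equilibria. In a number of economic models one of these sets is a single point mass at a Nash equilibrium, and play is then close to that equilibrium at most stages. This conclusion still allows infinitely many large excursions.

\citet{MZ19} asked when the \emph{actual} sequence of play converges. For dual averaging with noisy gradients, they proved almost sure convergence to any point $x^*$ that is globally \emph{variationally stable}, meaning that the players' individual payoff gradients $v=(v_i)_i$ satisfy
\begin{equation}\label{VS}\tag{VS}
\ip{v(x)}{x^*-x}>0\qquad\text{for all }x\ne x^*.
\end{equation}
This inequality provides a Lyapunov function. However, it depends on the units in which payoffs and actions are measured, and it can fail even in a game solvable by iterated dominance. In concave games it implies that the correlated equilibrium is unique \citep{Ui08}, a property that has neither drawback. This suggests the following question: \emph{does uniqueness of the correlated equilibrium already force the last iterate to converge?}

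\subsection*{Summary of contributions}

Throughout, action sets are compact and convex, and $v$ is Lipschitz continuous. We analyze projected gradient ascent and dual averaging in their usual form.

Our main result (Theorem~\ref{thm:global} and Corollary~\ref{cor:unique}) answers the question positively for concave games on intervals. In any dimension, it gives the same conclusion when the coarse correlated equilibrium is unique. Projected gradient ascent needs no other condition on the game. Dual averaging needs the equilibrium to be \emph{nondegenerate}, which on intervals means that a player at an endpoint has a nonzero gradient. The feedback may have vanishing bias and growing variance, so learning from realized payoffs is included.

Second, we localize the result. In a strictly concave game on intervals, an isolated Nash equilibrium of nonzero index is locally attracting unless there are other correlated equilibria supported arbitrarily close to it (Corollary~\ref{cor:dichotomy}). For dual averaging we again assume nondegeneracy.

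Third, Section~\ref{sec:limits} delimits the theorem by three counterexamples. In the first, there are two Nash equilibria, every correlated equilibrium is a mixture of them, and play nevertheless circles forever. The second has two-dimensional actions. In the third, the equilibrium is degenerate and projected gradient ascent converges, while dual averaging does not.

Finally, Section~\ref{sec:signals} lets players condition on payoff-irrelevant signals. The global result survives. Conversely, at an interior equilibrium of a concave game on intervals with $C^1$ gradients, stability under all signal structures forces the Jacobian to be a limit of matrices that pass a weighted form of the Hessian test of \citet{MZ19}.

The difficulty in the main proof is that uniqueness does not supply a single inequality like \eqref{VS}. Duality gives, for each $\eps>0$, a function that decreases along trajectories outside an $\eps$-ball around $x^*$, with no control as $\eps\to0$. We use the fact that each such function is a \emph{sum over players} and that each summand has a known shape. If $x^*$ were unstable, a pigeonhole argument would give a trajectory segment along which every player either starts at equilibrium or moves away from it. After a small perturbation, none of the summands can decrease along this segment, however large they are. This is a contradiction.

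\subsection*{Related work}

The closest last-iterate results are Theorems 4.7 and 4.11 of \citet{MZ19}, and the payoff-based version for monotone games by \citet{BLM18}. Our hypothesis is strictly weaker than \eqref{VS}. Those two theorems also cover stable sets and degenerate stable points, which our theorem for dual averaging does not. Uniqueness of the correlated equilibrium is known for smooth strictly concave potential games \citep{Ney97}, under weighted versions of \eqref{VS} \citep{Ui08}, and for dominance-solvable games, including supermodular games with a unique equilibrium \citep{MR90}. Convergence of learning has been studied separately in each of these classes.

On the side of empirical distributions, \citet{Ahu24} studied first-order correlated equilibria defined by vector fields of deviations, together with their duality with generalized Lyapunov functions; see also \citet{CDLWZ24}. Our Definition~\ref{def:foce} is an instance of this idea. \citet{SFJ26} bound the regret of gradient and mirror methods against a large class of deviations, and show that on intervals one obtains full correlated equilibria (their Theorem~10.8). Our contribution is the passage from empirical distributions to actual play.

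The separation argument in Lemma~\ref{lem:dual} and the use of a zero of a dual solution go back to \citet{HS89}. Comparing the iterates with mean dynamics is standard \citep{Ben99}, and our last step follows the shadowing argument of \citet{MZ19}. Taking limits of translates of the mirror map adapts the method of limiting equations \citep{Sel67}.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm, $\Pi_C$ for the projection onto a closed convex set $C$, and $\ri C$ for its relative interior. For a profile $x=(x_i)_i$ we set $\|x\|=\max_i|x_i|$. Given a point $x^*$ of the action space $\X$, we let $B_\eps=\{x\in\X:\|x-x^*\|<\eps\}$.

\section{Correlated equilibria and weak stability}

\subsection{Basic definitions}

Each player $i=1,\dots,N$ has a compact convex action set $\X_i\subseteq\R^{d_i}$ and a continuous payoff $u_i$ on $\X=\prod_i\X_i$, continuously differentiable in $x_i$. We put $v_i=\nabla_{x_i}u_i$ and assume throughout that $v$ is Lipschitz. The game is \emph{(strictly) concave} if each $u_i$ is (strictly) concave in $x_i$. Player $i$ is \emph{scalar} if $\X_i$ is an interval $[a_i,b_i]\subset\R$ with $a_i<b_i$.

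A point $x^*$ is \emph{critical} if $\ip{v(x^*)}{x-x^*}\le0$ for all $x\in\X$. Critical points are the fixed points of $x\mapsto\Pi_\X(x+v(x))$, so they exist. In a concave game they are the Nash equilibria. The \emph{index} of an isolated critical point is its fixed-point index for this map \citep{GD03}. It equals $\pm1$ at an interior point where $v$ is $C^1$ with invertible Jacobian.

A probability measure $\mu$ on $\X$ is a \emph{correlated equilibrium} if
\[
\int u_i(s(x_i);x_{-i})\,d\mu\le\int u_i\,d\mu
\]
for every $i$ and every Borel map $s\colon\X_i\to\X_i$. It is a \emph{coarse correlated equilibrium} if this holds for constant maps. The next definition lets us treat both notions together.

\begin{definition}\label{def:foce}
For a scalar player, let $\D_i$ be the set of Lipschitz functions $\phi_i\colon\X_i\to\R$ with $\phi_i(a_i)\ge0\ge\phi_i(b_i)$. For any other player, let $\D_i$ be the set of maps
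\begin{equation}\label{affine}
\phi_i(x_i)=\lambda_i(z_i-x_i),\qquad\lambda_i\ge0,\quad z_i\in\X_i.
\end{equation}
A \emph{deviation} is a field $\phi(x)=(\phi_i(x_i))_i$ in $\D=\prod_i\D_i$. A probability measure $\mu$ on $\X$ is a \emph{first-order equilibrium} if $\int\ip{v}{\phi}\,d\mu\le0$ for all $\phi\in\D$.
\end{definition}

The set $\D$ is a convex cone, and the maps \eqref{affine} belong to $\D_i$ for scalar players too. If $\phi_i\in\D_i$ is $\lambda$-Lipschitz and $i$ is scalar, then
\begin{equation}\label{sandwich}
\lambda(a_i-x_i)\le\phi_i(x_i)\le\lambda(b_i-x_i).
\end{equation}
Hence, for every deviation, $x+t\phi(x)\in\X$ for all $x\in\X$ once $t>0$ is small. In particular, a point mass at a critical point is a first-order equilibrium.

\begin{proposition}\label{prop:compare}
In a concave game, every first-order equilibrium is a coarse correlated equilibrium. If all players are scalar, first-order equilibria and correlated equilibria coincide.
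\end{proposition}

\begin{proof}
Concavity gives $u_i(s(x_i);x_{-i})-u_i(x)\le\ip{v_i(x)}{s(x_i)-x_i}$. The map $s-\mathrm{id}$ belongs to $\D_i$ when $s$ is constant, and also when $i$ is scalar and $s$ is Lipschitz. Every Borel self-map of an interval is a limit of Lipschitz self-maps, almost everywhere for the marginal of $\mu$. So dominated convergence extends the inequality to Borel $s$. Conversely, apply the definition of correlated equilibrium to $s=\mathrm{id}+t\phi_i$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:dual}
If a nonempty compact set $C\subseteq\X$ contains the support of no first-order equilibrium, then some $\phi\in\D$ satisfies $\ip{v}{\phi}>0$ on $C$.
\end{lemma}

\begin{proof}
Otherwise the convex cone $\{\ip{v}{\phi}|_C:\phi\in\D\}$ is disjoint from the open cone of positive continuous functions on $C$. By the Hahn--Banach and Riesz theorems, some probability measure on $C$ is nonpositive on the first cone. This measure is a first-order equilibrium.
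\end{proof}

\subsection{Weak stability}

Condition \eqref{VS} says that the deviation $\phi(x)=x^*-x$ is profitable away from $x^*$. We relax it by letting the deviation depend on the precision.

\begin{definition}\label{def:weak}
A deviation $\phi$ is \emph{$\eps$-centered} at $x^*$ if
\begin{enumerate}
\item for scalar players, $\phi_i(x_i)(x_i^*-x_i)\ge0$ whenever $|x_i-x_i^*|\ge\eps$;
\item for the others, $\phi_i$ has the form \eqref{affine} with $|z_i-x_i^*|<\eps$.
\end{enumerate}
A critical point $x^*$ is \emph{weakly stable} if it has a neighborhood $W$ in $\X$ such that, for every $\eps>0$, some $\eps$-centered deviation satisfies
\begin{equation}\label{WS}
\ip{v(x)}{\phi(x)}>0\qquad\text{for all }x\in W\setminus B_\eps.
\end{equation}
We call such a deviation an \emph{$\eps$-certificate}. If $W=\X$, we say that $x^*$ is \emph{globally weakly stable}.
\end{definition}

Global weak stability has an exact description in terms of equilibria.

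\begin{proposition}\label{prop:global}
A point $x^*$ is globally weakly stable if and only if it lies in the support of every first-order equilibrium.
\end{proposition}

\begin{proof}
A measure whose support avoids $x^*$ is carried by some $\X\setminus B_\eps$. So \eqref{WS} with $W=\X$ prevents it from being a first-order equilibrium.

Conversely, suppose that all supports contain $x^*$. Then $x^*$ is the unique critical point. Fix $\eps$ with $\X\setminus B_\eps\neq\emptyset$, the other case being trivial, and apply Lemma~\ref{lem:dual} to this set. Each $\phi_i$ has a nonempty zero set $Z_i$; for scalar players this is the intermediate value theorem. Since $\ip{v}{\phi}$ vanishes on $\prod_iZ_i$, this product lies in $B_\eps$. Thus \emph{every} zero of $\phi_i$ is at distance less than $\eps$ from $x_i^*$. This gives condition (2) of Definition~\ref{def:weak}. Together with $\phi_i(a_i)\ge0\ge\phi_i(b_i)$, it gives condition (1).
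\end{proof}

Locally, the zero of $\phi$ comes from the index.

\begin{proposition}\label{prop:local}
Suppose that each scalar player's payoff is strictly concave in that player's action. Let $x^*$ be an isolated critical point of nonzero index. Suppose that $x^*$ has a neighborhood such that every first-order equilibrium supported in it has $x^*$ in its support. Then $x^*$ is weakly stable.
\end{proposition}

\begin{proof}
Take the neighborhood to be $W=\prod_iW_i=\{x\in\X:\|x-x^*\|\le\rho\}$. It contains no other critical point. It suffices to treat $\eps<\rho$. By strict concavity and compactness, there is $\eta\in(0,\eps)$ such that, for scalar $i$,
\begin{equation}\label{sign}
v_i(x_i;z_{-i})(x_i^*-x_i)>0\qquad\text{if }|x_i-x_i^*|\ge\eps\text{ and }z\in B_\eta.
\end{equation}
Lemma~\ref{lem:dual} gives $\phi\in\D$ with $\ip v\phi>0$ on $W\setminus B_\eta$.

Let $v^t=(1-t)v+t\phi$ for $t\in[0,1]$. Since $\phi(x)$ is a feasible direction, a critical point of $v^t$ satisfies $\ip{v^t}{\phi}\le0$, so none lies in $W\setminus B_\eta$. By homotopy invariance of the index, $v^1=\phi$ has a critical point $z\in B_\eta$. There $|\phi(z)|^2\le0$, so $\phi(z)=0$. This gives condition (2), where we take $z_i=x_i^*$ in \eqref{affine} if $\lambda_i=0$.

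For scalar $i$ and $\eps\le|x_i-x_i^*|\le\rho$, evaluating $\ip v\phi$ at $(x_i;z_{-i})$ gives $\phi_i(x_i)v_i(x_i;z_{-i})>0$. By \eqref{sign}, $\phi_i(x_i)(x_i^*-x_i)>0$. Replacing $\phi_i$ by $\phi_i\circ\Pi_{W_i}\in\D_i$ gives condition (1) without changing $\phi$ on $W$.
\end{proof}

\subsection{Examples}

\begin{example}[Variational stability]\label{ex:VS}
Suppose that $x^*$ is critical and that, for some weights $\lambda_i>0$, we have $\sum_i\lambda_i\ip{v_i(x)}{x_i^*-x_i}>0$ on $W\setminus\{x^*\}$. Then $x^*$ is weakly stable, with one certificate for all $\eps$.
\end{example}

\begin{example}[Changes of units and hierarchies]
Uniqueness of the correlated equilibrium is preserved when each player's actions are relabeled by a homeomorphism. It is also preserved under stacking. Suppose that a group of players is unaffected by the rest and has a unique correlated equilibrium, which is a point mass. If the rest have a unique correlated equilibrium against that point, then so does the whole game. For instance, a strictly monotone game may feed into a dominance-solvable one.
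\end{example}

\begin{example}[No single certificate]
On $[-1,1]^2$, let $v_1=x_2^2-x_1$ and $v_2=-x_1^2x_2$. This defines a concave game. In a first-order equilibrium, the deviations $\phi_2=-x_2$, $\phi_1=-x_1$ and $\phi_1=1-x_1$ show in turn that $x_1x_2=0$, $x_1=0$ and $x_2=0$ almost surely. So the origin is globally weakly stable.

Yet no $\phi\in\D$ has $\ip v\phi>0$ on $\X\setminus\{0\}$. Such a deviation could vanish only at the origin, so $\phi_1(0)=0$, and then $\ip v\phi=0$ on the line $x_1=0$. In particular, \eqref{VS} fails for all weights.
\end{example}

\section{Learning via gradient steps}

We consider projected gradient ascent,
\begin{equation}\label{PG}\tag{PG}
X_{n+1}=\Pi_\X(X_n+\gamma_n\hat v_{n+1}),
\end{equation}
and dual averaging,
\begin{equation}\label{DA}\tag{DA}
X_n=Q(Y_n),\qquad Y_{n+1}=Y_n+\gamma_n\hat v_{n+1}.
\end{equation}
Both act player by player. In \eqref{DA}, player $i$ has a \emph{regularizer} $h_i$, that is, a continuous $K$-strongly convex function on $\X_i$ for some $K>0$, and
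\[
Q_i(y_i)=\argmax_{x_i\in\X_i}\{\ip{y_i}{x_i}-h_i(x_i)\}=\nabla h_i^*(y_i).
\]
The Fenchel coupling is $F_i(p,y)=h_i(p)+h_i^*(y)-\ip yp$. We use the following standard facts \citep[see Propositions 3.2 and 4.3 of][]{MZ19}:
\begin{gather}
y\in\partial h_i(Q_i(y)),\qquad \ip{Q_i(y)-Q_i(y')}{y-y'}\ge K|Q_i(y)-Q_i(y')|^2,\label{coco}\\
\nabla_yF_i(p,y)=Q_i(y)-p,\qquad F_i(p,y)\ge\tfrac K2|Q_i(y)-p|^2.\label{fenchel}
\end{gather}

\subsection{Feedback}

The iterates are adapted to a filtration $(\mathcal F_n)$. We assume that $\hat v_{n+1}=v(X_n)+\xi_{n+1}+e_n$, where
\begin{equation}\label{H1}\tag{H1}
\E[\xi_{n+1}\mid\mathcal F_n]=0,\qquad\E[|\xi_{n+1}|^2\mid\mathcal F_n]\le\sigma_n^2,\qquad|e_n|\le\beta_n.
\end{equation}
The sequences $\gamma_n>0$, $\sigma_n$ and $\beta_n$ are deterministic and satisfy
\begin{equation}\label{H2}\tag{H2}
\sum_n\gamma_n=\infty,\qquad\Gamma:=\sum_n\gamma_n^2(1+\sigma_n^2)<\infty,\qquad\beta_n\to0.
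\end{equation}

\begin{remark}[Payoff feedback]
Suppose that $\X_i$ contains a ball with center $p_i$ and radius $r$. Following \citet{FKM05} and \citet{BLM18}, let player $i$ draw an independent uniform unit vector $Z_{i,n}$, play
\[
\hat X_{i,n}=X_{i,n}+\delta_n\big(Z_{i,n}+(p_i-X_{i,n})/r\big),\qquad0<\delta_n\le r,
\]
and set $\hat v_{i,n+1}=d_i\delta_n^{-1}u_i(\hat X_n)Z_{i,n}$. By the divergence theorem, the conditional mean of this estimate is an average of $v_i$ over points within $O(\delta_n)$ of $X_n$. So \eqref{H1} holds with $\beta_n=O(\delta_n)$ and $\sigma_n=O(1/\delta_n)$. The choice $\gamma_n=1/n$, $\delta_n=rn^{-1/3}$ satisfies \eqref{H2}, and $\hat X_n-X_n\to0$.
\end{remark}

\subsection{Mean dynamics}

The \emph{state} is $x$ for \eqref{PG} and $y$ for \eqref{DA}. The respective mean dynamics are
\[
\dot x\in v(x)-N_\X(x)\qquad\text{and}\qquad\dot y=v(x),\quad x=Q(y),
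\]
where $N_\X$ is the normal cone. Each has a unique forward solution from every state, with uniformly bounded speed and continuous dependence on the initial state. For the inclusion, this is the theory of Lipschitz perturbations of maximal monotone operators \citep{Bre73}. We call the resulting curve $x(t)$ an \emph{orbit}.

\begin{lemma}\label{lem:potential}
For each $\phi\in\D$ there is a Lipschitz function $V=\sum_iV_i$ of the state, bounded below, such that $\dot V\le-\ip{v(x)}{\phi(x)}$ almost everywhere along solutions. For \eqref{PG} we have $\nabla V_i=-\phi_i$, and for \eqref{DA} we have $\nabla V_i=-\phi_i\circ Q_i$.
\end{lemma}

\begin{proof}
For \eqref{PG}, take a primitive of $-\phi_i$ if $i$ is scalar, and $\lambda_i|x_i-z_i|^2/2$ otherwise. The inequality holds because $\ip{\nu}{\phi(x)}\le0$ for $\nu\in N_\X(x)$.

For \eqref{DA}, take $V_i=\lambda_iF_i(z_i,\cdot)\ge0$ if $\phi_i$ has the form \eqref{affine}. Otherwise take $V_i(y)=-\int_0^y\phi_i(Q_i(w))\,dw$. By \eqref{sandwich} and \eqref{fenchel}, this is at least $-\lambda F_i(b_i,0)$ for $y\ge0$, and at least $-\lambda F_i(a_i,0)$ for $y\le0$.
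\end{proof}

Let $\tau_n=\sum_{k<n}\gamma_k$. The next estimate is routine and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:track}
Assume \eqref{H1} and \eqref{H2}. There are constants $C_T$ and nonincreasing random variables $\Delta_n\ge\gamma_n^2$ with the following properties.
\begin{enumerate}
\item $\Delta_n\to0$ almost surely. Also, $\Delta_1\to0$ in probability as $\Gamma+\sup_n\beta_n\to0$, uniformly in the initial state.
\item If $\Delta_n\le1$ and $0\le\tau_k-\tau_n\le T$, the state at stage $k$ is within $C_T\sqrt{\Delta_n}$ of the mean dynamics run for time $\tau_k-\tau_n$ from the state at stage $n$. The same bound holds for the actions.
\end{enumerate}
\end{lemma}

\subsection{Boundary equilibria}

Under \eqref{DA}, a score can travel far while the action stays on the boundary. We control this effect by strict complementarity.

\begin{definition}
Let $x^*$ be critical and let $E_i=\argmax_{x_i\in\X_i}\ip{v_i(x^*)}{x_i}$. We say that $x^*$ is \emph{nondegenerate} if, for each $i$, either $x_i^*\in\ri\X_i$, or $\X_i$ is a polytope and $x_i^*\in\ri E_i$.
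\end{definition}

In the first case $E_i=\X_i$, so $x_i^*\in\ri E_i$ in both cases. For a scalar player, the condition says that $x_i^*$ is interior or $v_i(x^*)\ne0$. The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:nondeg}
Let $x^*$ be nondegenerate.
\begin{enumerate}
\item There is $\kappa>0$ such that $\ip{v_i(x^*)}{x_i^*-x_i}\ge\kappa\dist(x_i,E_i)$ for all $i$ and $x_i\in\X_i$.
\item For every regularizer, $\sup\{F_i(x_i^*,y):|Q_i(y)-x_i^*|\le\eta\}\to0$ as $\eta\to0$.
\end{enumerate}
\end{lemma}

\section{Convergence analysis}

\subsection{Global and local convergence}

\begin{theorem}\label{thm:global}
Assume \eqref{H1} and \eqref{H2}, and suppose that $x^*$ lies in the support of every first-order equilibrium. Then, from every initial state, $X_n\to x^*$ almost surely under \eqref{PG}. If $x^*$ is nondegenerate, the same holds under \eqref{DA} for every choice of regularizers.
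\end{theorem}

The theorem does not assume concavity. For concave games, Proposition~\ref{prop:compare} gives the following consequence.

\begin{corollary}\label{cor:unique}
Consider a concave game in which either
\begin{enumerate}
\item all action sets are intervals and the correlated equilibrium is unique, or
\item the coarse correlated equilibrium is unique.
\end{enumerate}
Under \eqref{H1} and \eqref{H2}, \eqref{PG} converges almost surely to the Nash equilibrium. If that equilibrium is nondegenerate, so does \eqref{DA}, for every choice of regularizers.
\end{corollary}

\begin{theorem}\label{thm:local}
Assume \eqref{H1} and \eqref{H2}. Let $x^*$ be weakly stable and, for \eqref{DA}, nondegenerate. Then $X_n\to x^*$ almost surely on the event that $x^*$ is a cluster point of $(X_n)$. Moreover, $x^*$ is \emph{locally attracting}: for all $\eps,\alpha>0$ there is $\delta>0$ such that
\[
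\mathbb P\Big(\sup_n\|X_n-x^*\|\le\eps\text{ and }X_n\to x^*\Big)\ge1-\alpha
\]
whenever $\|X_1-x^*\|\le\delta$ and $\Gamma+\sup_n\beta_n\le\delta$.
\end{theorem}

Propositions~\ref{prop:compare} and~\ref{prop:local} turn this into a statement with no global uniqueness assumption.

\begin{corollary}\label{cor:dichotomy}
Let $x^*$ be an isolated Nash equilibrium of nonzero index in a strictly concave game on intervals. At least one of the following holds.
\begin{enumerate}
\item $x^*$ is locally attracting under \eqref{PG} and, if it is nondegenerate, under \eqref{DA} for every choice of regularizers.
\item Every punctured neighborhood of $x^*$ contains the support of a correlated equilibrium.
\end{enumerate}
\end{corollary}

\subsection{Stability of the mean dynamics}

Both theorems rest on the next proposition. For \eqref{DA}, its conclusions are uniform over the scores that represent the initial action.

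\begin{proposition}\label{prop:key}
Let $x^*$ be weakly stable and, for \eqref{DA}, nondegenerate.
\begin{enumerate}
\item For every $\eps>0$ there is $\delta>0$ such that every orbit with $\|x(0)-x^*\|\le\delta$ satisfies $\|x(t)-x^*\|\le\eps$ for all $t\ge0$.
\item There is $r>0$ such that the orbits with $\|x(0)-x^*\|\le r$ converge to $x^*$ uniformly.
\end{enumerate}
\end{proposition}

\begin{proof}
Shrink $W$ to a closed ball $\prod_iW_i$ of small radius $\rho$. For \eqref{PG}, let $\I$ be the set of scalar players. For \eqref{DA}, let $\I$ be the set of scalar players with $x_i^*\in(a_i,b_i)$.

\medskip\noindent\emph{Step 1: normalizing the certificates for \eqref{DA}.}
By Lemma~\ref{lem:nondeg}, we may take $\rho$ so small that $|v_i(x)-v_i(x^*)|\le\kappa$ on $W$, that $F_i(x_i^*,\cdot)\le1$ on $Q_i^{-1}(W_i)$, and that $W_i\subset(a_i,b_i)$ for $i\in\I$. We claim that $\eps$-certificates can be chosen with
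\begin{equation}\label{normal}
\phi_i(x_i)=\lambda_i(z_i-x_i),\quad z_i\in E_i,\quad|z_i-x_i^*|<\eps\qquad\text{for all }i\notin\I.
\end{equation}
If $i$ is not scalar, replace $z_i$ by $z_i'=\Pi_{E_i}(z_i)$, which is no farther from $x_i^*$. This preserves \eqref{WS}, since for $x\in W$,
\[
\ip{v_i(x)}{z_i-z_i'}\le\ip{v_i(x^*)}{z_i-x_i^*}+\kappa\dist(z_i,E_i)\le0.
\]
If $i$ is scalar with $x_i^*=a_i$, then $v_i\le0$ on $W$. By \eqref{sandwich}, replacing $\phi_i$ by $\lambda(a_i-x_i)$ preserves \eqref{WS}. The case $x_i^*=b_i$ is symmetric. This proves the claim, and from now on certificates for \eqref{DA} satisfy \eqref{normal}.

\medskip\noindent\emph{Step 2: for each $\eps>0$ there is $T(\eps)$ such that no orbit stays in $W\setminus B_\eps$ for time $T(\eps)$.}
Let $V$ correspond to an $\eps$-certificate by Lemma~\ref{lem:potential}. On the compact set $W\setminus B_\eps$, it decreases at a rate bounded away from zero. So it suffices to bound $V$ above on the states whose action lies in $W$. For \eqref{PG} this is clear.

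For \eqref{DA} and $i\in\I$, the set $Q_i^{-1}(W_i)\subseteq\partial h_i(W_i)$ is bounded. For $i\notin\I$, use $x_i^*\in\ri E_i$ to write $x_i^*=\theta z_i+(1-\theta)z_i''$ with $\theta\in(0,1)$ and $z_i''\in E_i$. The function
\[
\theta F_i(z_i,y)+(1-\theta)F_i(z_i'',y)-F_i(x_i^*,y)
\]
does not depend on $y$. Since $F_i\ge0$, it follows that $F_i(z_i,\cdot)$ is bounded on $Q_i^{-1}(W_i)$.

\medskip\noindent\emph{Step 3: an escaping curve.}
Suppose that (1) fails. Then there are $\eps_0\in(0,\rho)$ and orbits $x^k$, shifted in time so as to be defined on $[-t_k,0]$, with
\[
x^k(-t_k)\to x^*,\qquad\|x^k(t)-x^*\|\le\eps_0\ \text{ on }[-t_k,0],\qquad\|x^k(0)-x^*\|=\eps_0.
\]
We pass to a subsequence along which $t_k$ converges in $[0,\infty]$ and $x^k$ converges locally uniformly to a curve $x(\cdot)$. For \eqref{PG}, the limit solves the mean dynamics.

For \eqref{DA}, the scores $y^k(0)$ may be unbounded, so we translate the mirror map. The maps $Q(y^k(0)+\cdot)$ are uniformly bounded and Lipschitz. Along a further subsequence they converge locally uniformly to a map $q=(q_i)_i$, and $y^k(t)-y^k(0)$ converges to a curve $w(t)$. Then
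\[
\dot w=v(q(w)),\qquad x=q(w).
\]
Each $q_i$ takes values in $\X_i$, is the gradient of a convex function, and satisfies the inequality in \eqref{coco}. Since $0\le F_i(x_i^*,y_i^k(0))\le1$, we may also assume that $F_i(x_i^*,y_i^k(t))\to f_i(t)$. By \eqref{fenchel},
\begin{equation}\label{f}
\dot f_i=\ip{v_i(x)}{x_i-x_i^*},\qquad f_i\ge\tfrac K2|x_i-x_i^*|^2.
\end{equation}

In both cases, if $x(\cdot)$ reaches $x^*$, it stays there. For \eqref{PG} this follows from uniqueness of solutions. For \eqref{DA}, if $q(w_0)=x^*$, then \eqref{coco} and criticality give $q(w_0+tv(x^*))=x^*$ for $t\ge0$. So $w_0+tv(x^*)$ is the solution starting at $w_0$.

Since $x(0)\ne x^*$, we conclude that $t_k\to\infty$ and that
\begin{equation}\label{escape}
0<\|x(t)-x^*\|\le\eps_0\qquad\text{for all }t\le0.
\end{equation}
Applying Step 2 to the orbits $x^k$ and passing to the limit, we find times $s_m\downarrow-\infty$, $s_m\le0$, with $x(s_m)\to x^*$. For \eqref{DA}, Lemma~\ref{lem:nondeg} also gives $f_i(s_m)\to0$. For \eqref{PG}, we define $f_i=|x_i-x_i^*|^2$, so that the same is true.

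\medskip\noindent\emph{Step 4: a segment on which nobody ends closer to equilibrium.}
For each $m$, record which players have $x_i(s_m)=x_i^*$, and record the sign of $x_i(s_m)-x_i^*$ for $i\in\I$. There are finitely many possible records, so we may assume that the record does not depend on $m$. Put $t=s_1$ and $s=s_m$ with $m$ large. Each player is then of one of three types:
\begin{enumerate}
\item[(A)] $x_i(s)=x_i^*$;
\item[(B)] $i\in\I$, and $x_i(s)$ lies strictly between $x_i^*$ and $x_i(t)$;
\item[(C)] $i\notin\I$, $x_i(s)\ne x_i^*$, and $f_i(s)<f_i(t)$.
\end{enumerate}
The interval $[s,t]$ is now fixed. We take an $\eps$-certificate $\phi$ and let $\eps\to0$. In Steps 5 and 6 we construct a curve $\tilde x$, depending on $\eps$, that tends to $x$ uniformly on $[s,t]$. By \eqref{escape}, it lies in $W\setminus B_\eps$ for small $\eps$, so
\begin{equation}\label{positive}
\sum_i\int_s^t\ip{v_i(\tilde x)}{\phi_i(\tilde x_i)}>0.
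\end{equation}

\medskip\noindent\emph{Step 5: the contradiction for \eqref{PG}.}
Since $\phi$ is $\eps$-centered, $V_i$ has a global minimizer within $\eps$ of $x_i^*$. Let $\tilde x$ be the orbit that starts at time $s$ with the players of type (A) at these minimizers and the others at $x_i(s)$. By continuous dependence, $\tilde x\to x$.

We claim that $V_i(\tilde x_i(t))\ge V_i(\tilde x_i(s))$ for every $i$ when $\eps$ is small. For type (A), this holds by the choice of starting point. For type (B), $V_i$ is nondecreasing as one moves away from $[x_i^*-\eps,x_i^*+\eps]$. For type (C), we have $|\tilde x_i(t)-z_i|>|\tilde x_i(s)-z_i|$. So $V(\tilde x(t))\ge V(\tilde x(s))$, which contradicts \eqref{positive} and Lemma~\ref{lem:potential}.

\medskip\noindent\emph{Step 6: the contradiction for \eqref{DA}.}
Translate the argument of $q$ so that $w(s)=0$. We define maps $\tilde q_i$ into $\X_i$ and initial scores $\tilde w_i(s)$. For types (B) and (C), keep $\tilde q_i=q_i$ and $\tilde w_i(s)=0$.

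For type (A) with $i\notin\I$, set $c_i=x_i^*+(z_i-x_i^*)/\sqrt\eps$. By \eqref{normal} and $x_i^*\in\ri E_i$, we have $c_i\in E_i$ for small $\eps$. Put
\[
\tilde q_i=(1-\sqrt\eps)\,q_i+\sqrt\eps\,c_i,\qquad\tilde w_i(s)=0.
\]
Then $\tilde q_i=\nabla H_i$ for a convex function $H_i$, and $\tilde q_i(0)=z_i$.

For type (A) with $i\in\I$, put
\[
\tilde q_i(w)=\Pi_{\X_i}\big(q_i(w)+\sqrt\eps\,w\big),\qquad G_i(w)=\int_0^w\phi_i(\tilde q_i(w'))\,dw'.
\]
Recall that $q_i$ is nondecreasing and $q_i(0)=x_i^*$. For small $\eps$, it follows that $\tilde q_i\ge x_i^*+\eps$ on $[\sqrt\eps,\infty)$ and $\tilde q_i\le x_i^*-\eps$ on $(-\infty,-\sqrt\eps]$. Since $\phi$ is $\eps$-centered, $G_i$ has a global maximizer in $[-\sqrt\eps,\sqrt\eps]$. Let $\tilde w_i(s)$ be this maximizer.

Now solve $\dot{\tilde w}=v(\tilde q(\tilde w))$ and set $\tilde x=\tilde q(\tilde w)$. The maps $\tilde q$ are Lipschitz and tend to $q$ locally uniformly, and $\tilde w(s)\to0$. By Gronwall's inequality, $\tilde x\to x$ uniformly on $[s,t]$. We check that every summand of \eqref{positive} is nonpositive for small $\eps$.
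\begin{itemize}
\item For type (A) with $i\notin\I$, the summand is
\[
-\lambda_i\big[H_i(\tilde w_i(t))-H_i(0)-\ip{\nabla H_i(0)}{\tilde w_i(t)}\big]\le0.
\]
\item For type (A) with $i\in\I$, it is $G_i(\tilde w_i(t))-G_i(\tilde w_i(s))\le0$.
\item For type (B), suppose that $x_i^*<x_i(s)<x_i(t)$, the other case being symmetric. Then $x_i^*+\eps\le\tilde x_i(s)<\tilde x_i(t)$. As $q_i$ is nondecreasing, $\tilde w_i(s)<\tilde w_i(t)$, and $\phi_i\circ q_i\le0$ between these two scores. The summand is the integral of $\phi_i\circ q_i$ over that interval.
\item For type (C), the summand is $\lambda_i\int_s^t\ip{v_i(\tilde x)}{z_i-\tilde x_i}$. By \eqref{f}, the integral tends to $f_i(s)-f_i(t)<0$.
\end{itemize}
This contradicts \eqref{positive} and proves (1).

\medskip\noindent\emph{Step 7: attraction.}
By (1), choose $r$ so that orbits starting within $r$ of $x^*$ stay in $W$. Given $\eps$, take $\delta$ from (1). By Step 2, each of these orbits meets $B_\delta$ by time $T(\delta)$, and it stays within $\eps$ of $x^*$ afterwards. This proves (2).
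\end{proof}

\subsection{The stochastic process}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $r$ be as in Proposition~\ref{prop:key}. Given $\eps$, choose $\delta\le\min\{r,\eps\}$ so that orbits starting within $\delta$ of $x^*$ stay within $\eps/2$. Choose $T>0$ so that orbits starting within $r$ are within $\delta/2$ from time $T$ on. Choose $\bar\Delta\in(0,1]$ with $C_{T+1}\sqrt{\bar\Delta}\le\delta/2$.

Suppose that $\|X_n-x^*\|\le\delta$ and $\Delta_n\le\bar\Delta$. Let $n'$ be the first index with $\tau_{n'}-\tau_n\ge T$, so that $\tau_{n'}-\tau_n\le T+1$. By Lemma~\ref{lem:track}, $\|X_k-x^*\|\le\eps$ for $n\le k\le n'$, and $\|X_{n'}-x^*\|\le\delta$. By induction, the process stays within $\eps$ of $x^*$ from stage $n$ on, and it is within $\delta$ infinitely often.

Since $\eps$ is arbitrary and $\Delta_n\to0$, the first assertion follows. For the second, $\Delta_1\le\bar\Delta$ with probability at least $1-\alpha$ when $\Gamma+\sup_n\beta_n$ is small. On this event, a process started within $\delta$ stays within $\eps$ and is within $r$ infinitely often. Proposition~\ref{prop:key}(2) and Lemma~\ref{lem:track} then show that $x^*$ is almost surely a cluster point, so the first assertion applies.
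\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Proposition~\ref{prop:global}, $x^*$ is globally weakly stable. By Theorem~\ref{thm:local}, it suffices to show that $x^*$ is a cluster point of every realization with $\Delta_n\to0$.

Suppose instead that $\|X_n-x^*\|\ge2\eps$ for all large $n$. Take a deviation with $\ip v\phi\ge c>0$ on $\X\setminus B_\eps$, and let $V$ be given by Lemma~\ref{lem:potential}. Let $n'$ be the first index with $\tau_{n'}-\tau_n\ge1$. For large $n$, Lemma~\ref{lem:track} and the bounded speed of orbits show that the orbit issued from stage $n$ avoids $B_\eps$ up to time $\tau_{n'}-\tau_n$. Since $V$ is Lipschitz, its value at stage $n'$ is at most its value at stage $n$ minus $c/2$. Iterating contradicts the lower bound on $V$.
\end{proof}

\section{Limits of the convergence theorem}\label{sec:limits}

The three examples below use exact gradients and step sizes with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. Dual averaging uses $h_i=|x_i|^2/2$, so $Q=\Pi_\X$. For scalar players we specify $v_i$, and $u_i$ is its primitive in $x_i$.

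\begin{proposition}\label{prop:two}
There is a strictly concave polynomial game with three scalar players whose correlated equilibria are exactly the mixtures of two interior Nash equilibria, and which has the following property. From some initial state, if $\sum_n\gamma_n^2$ is small enough, neither \eqref{PG} nor \eqref{DA} converges to the set of Nash equilibria.
\end{proposition}

\begin{proof}
Let $\X=[-3,3]^3$ and $\nu=(1,1,\sqrt2)/2$. Identify the plane $\nu^\perp$ isometrically with $\mathbb C$, and let $\zeta$ be the projection of $x$ onto it. Put
\[
v(x)=-M\ip{\nu}{x}\nu+(-\alpha+\mathrm i\omega)\zeta,\qquad\alpha=(|\zeta|^2-1)^4,\quad\omega=|\zeta-1|^2.
\]
For large $M$, we have $\partial v_i/\partial x_i<0$ on $\X$. The points $0$ and $1$ of the plane are Nash equilibria.

Let $\mu$ be a correlated equilibrium. Since $\ip{v(x)}{-x}=M\ip\nu x^2+\alpha|\zeta|^2$, it is supported on the origin and the unit circle of the plane. At the point $e^{\mathrm i\theta}$ of this circle,
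\[
x_j=\tfrac{\sqrt3}2\cos(\theta-\theta_j),\qquad v_j=-\tfrac{\sqrt3}2\,\omega\sin(\theta-\theta_j)\qquad(j=1,2),
\]
where $\cos(\theta_1-\theta_2)=-1/3$. As $-2/3$ is not an algebraic integer, $(\theta_1-\theta_2)/\pi$ is irrational.

Let $J$ be the restriction of $\omega\mu$ to the circle. Every polynomial on $[-1,1]$ extends to an element of $\D_j$, and $\sin k\theta/\sin\theta$ is a polynomial in $\cos\theta$. Hence
\[
\int\sin k(\theta-\theta_j)\,dJ=0\qquad(k\ge1,\ j=1,2).
\]
By irrationality, all nonconstant Fourier coefficients of $J$ vanish, so $J=c\,d\theta$. The function $1/\omega$ is not integrable on the circle and $\mu$ is finite, so $c=0$. Thus $\mu$ is supported on $\{0,1\}$.

Start at the point $3/2$ of the plane. As long as $|\zeta_n|\le2$ and the steps are small, no projection occurs, and both algorithms read
\[
\zeta_{n+1}=(1-\gamma_n\alpha_n+\mathrm i\gamma_n\omega_n)\zeta_n.
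\]
With $\rho_n=|\zeta_n|-1$, and as long as $0<\rho_n\le1$, we have
\[
|\zeta_{n+1}|^2\le(1+81\gamma_n^2)|\zeta_n|^2,\qquad\rho_{n+1}\ge(1-162\gamma_n\rho_n^3)\rho_n.
\]
If $\sum_n\gamma_n^2$ is small, induction gives $0<\rho_n\le1$ for all $n$. If $\sum_n\gamma_n\rho_n^2$ were finite, the second inequality would bound $\rho_n$ away from zero, contradicting $\sum_n\gamma_n=\infty$. Since $\omega_n\ge\rho_n^2$, the argument of $\zeta_n$ therefore increases to infinity, by increments that tend to zero. So $\zeta_n$ has a cluster point in $[-2,-1]$.
\end{proof}

\begin{proposition}
There is a strictly concave two-player game with two-dimensional action sets and a unique correlated equilibrium, located at an interior point, to which \eqref{PG} and \eqref{DA} fail to converge from some initial states.
\end{proposition}

\begin{proof}
Let both action sets be the closed unit disc of $\mathbb C$, and let $u_i=-\frac12|x_i-ax_j|^2$ with $a=2+\mathrm i$ and $j\ne i$. In a correlated equilibrium, $x_i$ is the projection of $a\E[x_j\mid x_i]$ onto the disc. So $a\E[x_j\mid x_i]\bar x_i$ is real and at least $|x_i|^2$.

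Put $c=\E[x_2\bar x_1]$. Then $ac$ and $a\bar c$ are real, with $ac\ge\E|x_1|^2$ and $a\bar c\ge\E|x_2|^2$. Their product is $(3+4\mathrm i)|c|^2$. Hence $c=0$, and $x=0$ almost surely.

If both players start from the same nonzero state, their states remain equal and $v_i=(1+\mathrm i)x_i$. Under either algorithm, $|X_{i,n}|$ is then nondecreasing.
\end{proof}

\begin{proposition}\label{prop:lazy}
There is a concave game with three scalar players and a unique correlated equilibrium in which, for every step-size sequence as above with $\gamma_n\le1$, \eqref{DA} fails to converge to the equilibrium from some initial state.
\end{proposition}

By Corollary~\ref{cor:unique}, \eqref{PG} converges in this game from every initial state.

\begin{proof}
Let $g(c)=\sum_{j\ge2}\max\{0,8^{-j}-|c-2^{-j}|\}$. This is a sum of tents with disjoint supports. It is $1$-Lipschitz, and $0\le g(c)\le c^3$ on $[0,1]$. On $[0,1]^3$, let
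\[
v_1=x_2-x_1-x_3,\qquad v_2=g(x_3)-(x_1+x_3^3)x_2,\qquad v_3=-x_3^6.
\]
In a correlated equilibrium, the deviations $-x_3$, $-x_2$, $-x_1$ and $1-x_1$ show in turn that $x_3=0$, $x_1x_2=0$, $x_1=0$ and $x_2=0$. So the point mass at the origin is the only one.

Define $c_1=1/2$, $p_1=0$ and
\[
c_{n+1}=c_n-\gamma_nc_n^6,\qquad p_{n+1}=p_n+\gamma_n\big(g(c_n)-c_n^3p_n\big).
\]
Then $c_n\downarrow0$, $c_{n+1}/c_n\to1$ and $p_n\in[0,1]$. Let $I_j$ be the set of stages at which $c_n$ lies in the support of the $j$-th tent. Since $\gamma_n=(c_n-c_{n+1})c_n^{-6}$, comparison with integrals gives, as $j\to\infty$ and $n\to\infty$,
\[
\sum_{k\in I_j}\gamma_kg(c_k)\to1,\qquad\sum_{k\in I_j}\gamma_kc_k^3\to2,\qquad\sum_{k<n}\gamma_kc_k\sim\tfrac14c_n^{-4}.
\]
If $p_n$ tended to zero, its increment over $I_j$ would tend to $1$. So $p_n\not\to0$. On the other hand, summing the recursion for $p_n$ gives
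\[
c_n^3\sum_{k<n}\gamma_kp_k\le\sum_{k<n}\gamma_kc_k^3p_k\le\sum_{k<n}\gamma_kg(c_k)=O(\log(1/c_n)).
\]
Hence $S=\sup_n\sum_{k<n}\gamma_k(p_k-c_k)$ is finite. From $Y_1=(-S,0,1/2)$, the first score never becomes positive, and by induction $X_n=(0,p_n,c_n)$ for all $n$.
\end{proof}

\section{Learning with side information}\label{sec:signals}

A \emph{signal structure} is a distribution $\pi$ on a finite product $\prod_iS_i$ whose marginals have full support. At each stage, a signal profile is drawn from $\pi$ independently of the past. Player $i$ keeps one copy of the algorithm for each $s\in S_i$, and plays and updates only the copy for the signal received. Signals do not affect payoffs. Correlation of this kind also arises from random matching \citep{MSS97}.

This process is \eqref{PG} or \eqref{DA} in the game $\mathcal G^\pi$ with players $(i,s)$ and gradients
\[
v^\pi_{i,s}(x)=\E_\pi\big[\mathbf 1\{s_i=s\}\,v_i(x_{1,s_1},\dots,x_{N,s_N})\big].
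\]
We assume that \eqref{H1} holds conditionally on the current signals. Sampling then adds only a bounded variance, so \eqref{H1} and \eqref{H2} carry over to $\mathcal G^\pi$. We also write $x^*$ for the profile in which every copy of player $i$ plays $x_i^*$.

\begin{corollary}\label{cor:signals}
If the point mass at $x^*$ is the only first-order equilibrium, the same is true in $\mathcal G^\pi$ for every $\pi$. In particular, Corollary~\ref{cor:unique} holds under every signal structure.
\end{corollary}

\begin{proof}
Draw $x$ from a first-order equilibrium of $\mathcal G^\pi$, and draw the signals independently. Giving all copies of player $i$ the same deviation shows that the law of $(x_{i,s_i})_i$ is a first-order equilibrium of the original game. So $x_{i,s}=x_i^*$ almost surely for all $i$ and $s$. Nondegeneracy is inherited because $v^\pi_{i,s}(x^*)$ is a positive multiple of $v_i(x^*)$.
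\end{proof}

Conversely, any other finitely supported correlated equilibrium gives a second critical point of some $\mathcal G^\pi$: use the recommendations as signals. The next theorem is a local converse. A matrix $A$ is \emph{diagonally stable} if $\Lambda A+A^\top\Lambda\prec0$ for some positive diagonal matrix $\Lambda$. For $\Lambda=I$, this is the Hessian test of \citet[Proposition~2.8]{MZ19}.

\begin{theorem}\label{thm:converse}
Let $x^*$ be an interior Nash equilibrium of a concave game on intervals. Suppose that $v$ is $C^1$ near $x^*$, and let $A=Dv(x^*)$.
\begin{enumerate}
\item If $A$ is diagonally stable, then $x^*$ is locally attracting under \eqref{PG} and \eqref{DA} in every $\mathcal G^\pi$.
\item If $A-\delta I$ is not diagonally stable for some $\delta>0$, then $Dv^\pi(x^*)$ has an eigenvalue with positive real part for some $\pi$. So $x^*$ is unstable for the mean dynamics of \eqref{PG} in $\mathcal G^\pi$.
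\end{enumerate}
In particular, if the correlated equilibrium is unique, then $A-\delta I$ is diagonally stable for every $\delta>0$.
\end{theorem}

\begin{proof}
In case (1), $\sum_i\Lambda_{ii}v_i(x)(x_i^*-x_i)>0$ in a punctured neighborhood of $x^*$. Averaging over $\pi$ gives the same inequality in $\mathcal G^\pi$. Example~\ref{ex:VS} and Theorem~\ref{thm:local} then apply.

For (2), we use the theorem of \citet{BBP78}: a matrix $B$ is diagonally stable if and only if $B\Sigma$ has a negative diagonal entry for every nonzero positive semidefinite $\Sigma$. It gives $\Sigma\succeq0$, $\Sigma\ne0$, with $(A\Sigma)_{ii}\ge\delta\Sigma_{ii}$ for all $i$. Let $P=\{i:\Sigma_{ii}>0\}$; the other rows and columns of $\Sigma$ vanish.

For $i\in P$, adding $t$ to $\Sigma_{ii}$ changes only the $i$-th of the ratios $(A\Sigma)_{jj}/\Sigma_{jj}$. That ratio tends to $A_{ii}\le0$ as $t\to\infty$. So we may arrange that $\Sigma$ is positive definite on $P$ and that all these ratios equal $\delta/2$.

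Let $(g_i)_{i\in P}$ be centered Gaussian with covariance $\Sigma$, and let the remaining $g_i$ be independent standard Gaussians. On $\bigoplus_iL^2(g_i)$, define
\[
(Tf)_i=\sum_jA_{ij}\E[f_j\mid g_i].
\]
The vector with $f_i=g_i$ on $P$ and $f_i=0$ elsewhere satisfies $Tf=(\delta/2)f$. Write $T=D+C$ with $(Df)_i=A_{ii}f_i$. For a Gaussian pair with correlation $c\in(-1,1)$, conditional expectation has singular values $|c|^k$, $k\ge0$, in the Hermite bases. So $C$ is compact. The spectrum of $D$ is finite and nonpositive, so $\delta/2$ is an isolated point of the spectrum of $T$.

Partition the range of each $g_i$ into $2^m$ equiprobable intervals, and let $R_m$ be the corresponding conditional expectation. Then $R_m\to I$ strongly, so $D+R_mCR_m\to T$ in norm. For large $m$, this operator therefore has a spectral point near $\delta/2$. It equals $D$ on $\ker R_m$, so this point is an eigenvalue of its restriction to the range of $R_m$. Let the signal $s_i$ be the interval containing $g_i$. That restriction is then $2^mDv^\pi(x^*)$, which proves (2).

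The last assertion follows from (2), Corollary~\ref{cor:signals}, and Propositions~\ref{prop:global} and~\ref{prop:key}.
\end{proof}

\section{Discussion}

For concave games on intervals with Lipschitz gradients, any proof that the correlated equilibrium is unique is now also a proof that projected gradient learning converges. At nondegenerate equilibria, it is a proof for dual averaging as well. Proposition~\ref{prop:two} shows that this is special to a single equilibrium: knowing that all correlated equilibria are mixtures of Nash equilibria does not control the last iterate.

The choice of algorithm matters on the boundary. \citet{MZ19} showed that accumulated scores let dual averaging with a surjective mirror map reach a sharp equilibrium in finitely many steps. In Proposition~\ref{prop:lazy}, the same accumulation keeps one player from ever reacting, and convergence is lost.

Several questions remain. The proof of Proposition~\ref{prop:key} is by compactness and gives no rate. It uses Lipschitz continuity to perturb the escaping segment, and we do not know whether continuity of $v$ suffices. Finally, the converse statements of Section~\ref{sec:signals} rely on side information. We do not claim that uniqueness is necessary for convergence without it.

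\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Define
\begin{multline*}
\Delta_n=\sup_{m'\ge m\ge n}\bigg(\Big|\sum_{k=m}^{m'}\gamma_k\xi_{k+1}\Big|+\Big|\sum_{k=m}^{m'}\gamma_k\ip{\xi_{k+1}}{X_k}\Big|\bigg)\\
+\sum_{k\ge n}\gamma_k^2(1+|\hat v_{k+1}|^2)+\sup_{k\ge n}\beta_k.
\end{multline*}
The two martingales have second moments $O(\Gamma)$, and the series has mean $O(\Gamma(1+\sup_k\beta_k^2))$. Assertion (1) follows from martingale convergence and from the inequalities of Doob and Markov.

For (2), let $C$ denote constants that depend only on the game and the regularizers. Let $x_k$ or $y_k$ be the state of the mean dynamics at time $\tau_k-\tau_n$.

For \eqref{DA}, the field $v\circ Q$ is bounded and Lipschitz, so $y_{k+1}=y_k+\gamma_kv(Q(y_k))+O(\gamma_k^2)$. Thus, for $\tau_m-\tau_n\le T$,
\[
|Y_m-y_m|\le C\sum_{k=n}^{m-1}\gamma_k|Y_k-y_k|+C(1+T)\Delta_n.
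\]
The discrete Gronwall inequality gives the bound on the scores, and $Q$ is Lipschitz.

For \eqref{PG}, put $D_k=|X_k-x_k|^2$. Projections are nonexpansive, so
\[
|X_{k+1}-x_k|^2\le D_k+2\gamma_k\ip{\hat v_{k+1}}{X_k-x_k}+\gamma_k^2|\hat v_{k+1}|^2.
\]
Along an orbit, $\frac d{dt}|x-p|^2\le2\ip{v(x)}{x-p}$ for every $p\in\X$. Integrate over one step with $p=X_{k+1}$, and use $|X_{k+1}-X_k|\le\gamma_k|\hat v_{k+1}|$. This gives
\[
D_{k+1}\le|X_{k+1}-x_k|^2+2\gamma_k\ip{v(x_k)}{x_k-X_k}+C\gamma_k^2(1+|\hat v_{k+1}|).
\]
Combining the two bounds,
\[
D_{k+1}\le(1+C\gamma_k)D_k+2\gamma_k\ip{\xi_{k+1}+e_k}{X_k-x_k}+C\gamma_k^2(1+|\hat v_{k+1}|^2).
\]
The sequence $(x_k)$ is bounded and has total variation at most $CT$ on the window. Summation by parts therefore bounds the partial sums of $\gamma_k\ip{\xi_{k+1}}{x_k}$ by $C(1+T)\Delta_n$. The other error terms satisfy the same bound by the definition of $\Delta_n$. Gronwall's inequality gives $D_m\le C(1+T)e^{CT}\Delta_n$.
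\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nondeg}]
Assertion (1) is trivial if $E_i=\X_i$. If $\X_i$ is a polytope, it holds at the finitely many vertices for some $\kappa>0$. It then holds on $\X_i$, because the left side is affine and the right side is convex.

For (2), in both cases there is $r>0$ such that
\[
x'=x_i^*+r\,\frac{x-x_i^*}{|x-x_i^*|}\in\X_i\qquad\text{for all }x\in\X_i\setminus\{x_i^*\}.
\]
Let $x=Q_i(y)$ and $\eta=|x-x_i^*|$. If $\eta=0$, then $F_i(x_i^*,y)=0$. If $0<\eta<r$, then $y\in\partial h_i(x)$ gives $\ip{y}{x'-x}\le\max h_i-\min h_i$. Hence
\begin{align*}
F_i(x_i^*,y)&=h_i(x_i^*)-h_i(x)+\ip{y}{x-x_i^*}\\
&\le h_i(x_i^*)-h_i(x)+\frac{\eta}{r-\eta}\,(\max h_i-\min h_i).
\end{align*}
The right side tends to zero with $\eta$, by continuity of $h_i$.
\end{proof}

\end{document}
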